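# Succinct Sharp Models of Rank-Dependent Social Welfare for Groups of Recipients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which compromises between equity and utilitarianism can be modeled succinctly when utility is allocated to $m$ groups containing $N$ people in all. Hooker and Williams gave a sharp mixed integer model of size $O(m)$ for one such compromise. For criteria that weight people by rank, the general models in the literature can have size $N$ or more. We show that if the weights are nonincreasing nonnegative integers whose partial sums are computed by a Boolean circuit of size $s$, then the criterion has an exact linear programming model of size $m\,s^{O(1)}$. Conversely, short models yield small circuits. The construction extends to sharp mixed integer models of polynomial size in which such weights change at utility thresholds. For weights derived from a continuous, polynomial-time computable distortion function, we obtain a dichotomy. A concave distortion has models of accuracy $\varepsilon$ and size $m\log^{O(1)}(N/\varepsilon)$. For any other, sufficiently accurate sharp models require size $2^{\Omega(m/\log m)}$ in the worst case.

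## 1 Introduction

A policy that balances equity against total utility is seldom applied to one person at a time. Treatments are funded for classes of patients, and taxes are set for classes of households. A few hundred classes may contain many millions of people. A useful model should grow with the number of classes and be nearly indifferent to the number of people.

Hooker and Williams (2012) achieved this for a social welfare function that changes from Rawlsian to utilitarian at a threshold $\Delta$. Their mixed integer/linear programming (MILP) model for $m$ groups has size $O(m)$. It is also *sharp*: its linear programming (LP) relaxation projects onto the closed convex hull of the set being modeled. They mention weighted sums of order statistics as an alternative, but set them aside, partly because they are hard to model.

These *rank-dependent* criteria include the utilitarian, maximin and Gini criteria and all generalized Gini functions (Weymark, 1981; Yaari, 1987). The difficulty with groups is that the weight a group receives depends on how many people are worse off. This number can be any of exponentially many subset sums. Even when optimization is easy, a small model need not exist, as the matching polytope shows (Rothvoss, 2017).

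We show that succinct sharp models for groups are nonetheless the rule for equitable criteria. Sections 2–4 treat integer weights that do not increase with rank and whose partial sums have a circuit of size $s$. We build an exact LP model of size $m\,s^{O(1)}$. For partial sums computable in polynomial time, this is $m\log^{O(1)}N$, even if all $N$ weights differ. In Section 5 we allow the weights to change at thresholds, as in the Hooker–Williams function, and obtain sharp MILP models of polynomial size. Section 6 shows that neither assumption on the weights can be dropped. Section 7 derives a dichotomy for criteria defined by population shares.

As in the work of Hooker and Williams, sharpness refers to the welfare function before resource constraints are added. The exponents in our bounds are large, and we make no claim that the models are practical as they stand.

There is a substantial literature on formulating rank-dependent objectives. The model of Ogryczak and Śliwiński (2009) allows unequal groups and has size proportional to $m$ times the number of distinct weights. Treating people individually, sorting networks give size $O(N\log N)$ (Goemans, 2015; Kaibel and Pashkovich, 2011). Size $O(m^2)$ is known for special weights. Arithmetic weights are covered by Wolsey's description of the completion time polytope (see Kaibel and Pashkovich, 2011), and geometric weights by the auction formulation of Alaei et al. (2012). We know of no earlier general bound that is polynomial in $m$ and $\log N$. Chen and Hooker (2020) refine the threshold criterion in a different way, by solving a sequence of MILPs.

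Our construction borrows the odd–even merge of Batcher (1968) and the local distributions of Sherali and Adams (1990). Our treatment of circuits uses random checks of polynomial encodings, in the spirit of Feige and Kilian (1997). The exponential lower bound rests on a theorem of Göös et al. (2018) and a standard reduction to subset sum (Pokutta and Van Vyve, 2013; Avis and Tiwary, 2015).

## 2 Problem and Basic Approach

Group $i$ has $n_i$ members, each with utility $u_i$, and $N=n_1+\cdots+n_m$. Let $u_{\langle1\rangle}\le\cdots\le u_{\langle N\rangle}$ be the utilities of the $N$ people. Given nonnegative integer weights $a_1,\ldots,a_N$, we define

$$R(u)=\sum_{t=1}^N a_t\,u_{\langle t\rangle},\qquad f(y)=a_1+\cdots+a_y$$

and put $f(y)=f(N)$ for $y>N$. The Pigou–Dalton transfer principle holds precisely when $a_1\ge\cdots\ge a_N$, that is, when $f$ is concave.

We wish to formulate the hypograph $\{(u,z):z\le R(u)\}$ over the domain used by Hooker and Williams,

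$$D=\{u\ge0 : u_i-u_j\le M,\ \text{all } i,j\}$$

where $M>0$. The *size* of a formulation is its number of variables and constraints. We suppose that a Boolean circuit with gates of fan-in at most two computes $f(y)$ in binary from $y$ in binary. Its size $s$ counts inputs and gates, with a separate gate for each output digit. Thus $N,f(N)<2^s$.

For any weights, $R$ is positively homogeneous and is additive on similarly ordered vectors. Hence, for $v\in[0,1]^m$,

$$R(v)=\int_0^1 R(\mathbf 1_{v>\theta})\,d\theta,\qquad R(w\mathbf 1+Mv)=f(N)\,w+MR(v) \tag{1}$$

By the second identity, it suffices to model $R$ on the unit cube.

Suppose now that $f$ is concave. Let $\nu_t=a_t-a_{t+1}\ge0$, where $a_{N+1}=0$. Then

$$f(y)=\sum_{t=1}^N\nu_t\min\{y,t\} \tag{2}$$

Line the groups up in an order $\pi$, and let $\pi(t)$ be the group that occupies rank $t$. By the rearrangement inequality,

$$R(\mathbf 1-\xi)=f(N)-F(\xi),\qquad\text{where } F(\xi)=\max_\pi\sum_{t=1}^N a_t\,\xi_{\pi(t)} \tag{3}$$

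Our task is therefore to model $\zeta\ge F(\xi)$ for $\xi\in[0,1]^m$. By (1), $F(\xi)$ is the expected value of $f(\sum_i n_iI_i)$, where $I_i$ indicates that $\xi_i>\theta$ and $\theta$ is uniform on $[0,1]$.

An LP could record the distribution of $\sum_i n_iI_i$, but this would take up to $N+1$ variables. We instead keep one short counter at each binary scale, and we let a circuit supply the part of $f$ that belongs to that scale. A fractional solution may obtain wrong answers from the circuit. We will show that it then loses at least as much in forming the counters as it gains from the wrong answers.

We use the following identity several times. For $d\ge0$,

$$2\min\{x,y\}-\min\{x+d,y\}-\min\{x-d,y\}=(d-|x-y|)^+ \tag{4}$$

## 3 Two Building Blocks

A *table* for a quantity $X$ with a finite list of values consists of nonnegative variables $P(X=x)$, one for each listed value, that sum to 1. We write $E\,\phi(X)$ for the linear expression $\sum_x\phi(x)P(X=x)$. When one tabulated quantity is defined as a function of another, we impose the equations that make the first table the image of the second.

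Actual random variables satisfy these equations, but a solution need not come from any joint distribution. We therefore average only inequalities that hold within a single table.

### 3.1 Addition

**Lemma 1** *Let $X=X_1+\cdots+X_r$, where $X_j\in\{0,\ldots,\mu_j\}$ and $\mu_j\ge1$, and let $\mu=\sum_j\mu_j$. The tables of these quantities can be linked by $O(\mu\log^2 2\mu)$ nonnegative variables and homogeneous equations that are satisfied by actual random variables and that imply*

$$E\min\Big\{X,\sum_j\tau_j\Big\}\ \ge\ \sum_jE\min\{X_j,\tau_j\},\qquad\text{all real }\tau_1,\ldots,\tau_r \tag{5}$$

*Proof.* First let $r=2$. If both ranges lie in $\{0,1\}$, we tabulate the pair $(X_1,X_2)$, and (5) holds value by value. Otherwise we recursively form

$$A=\lceil X_1/2\rceil+\lfloor X_2/2\rfloor,\qquad A'=\lfloor X_1/2\rfloor+\lceil X_2/2\rceil$$

We tabulate $(A,A')$, listing only pairs with $|A-A'|\le1$ and $A+A'\le\mu$, and set $X=A+A'$. The resulting size is $O(\mu\log2\mu)$. For integers $x,\tau$ we have

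$$\min\{x,\tau\}=\min\{\lceil x/2\rceil,\lceil\tau/2\rceil\}+\min\{\lfloor x/2\rfloor,\lfloor\tau/2\rfloor\}$$

So if $\tau_1,\tau_2$ are integers, induction bounds the right side of (5) by $E\min\{A,\alpha\}+E\min\{A',\alpha'\}$ for some $\alpha+\alpha'=\tau_1+\tau_2$. Within the table of $(A,A')$, this is at most the left side.

For real $\tau_1,\tau_2$, apply the integer case to $\lfloor\tau_1+\theta\rfloor$ and $\lfloor\tau_1+\tau_2+\theta\rfloor-\lfloor\tau_1+\theta\rfloor$, and average over $\theta\in[0,1]$. These numbers and their sum are unbiased roundings of $\tau_1$, $\tau_2$ and $\tau_1+\tau_2$ to adjacent integers. Since $\min\{x,\cdot\}$ is affine between adjacent integers, (5) follows. For $r>2$, we add along a balanced binary tree. ∎

We call this system an *adder*. The proof does not use the fact that tables sum to 1.

### 3.2 Circuits

An *evaluation* of a circuit is the 0-1 vector of values of its inputs and gates on some input. Writing one system of inequalities per gate is classical (Yannakakis, 1991; see also Hrubeš, 2020), but fractional errors may then double at every gate. We need a formulation in which they stay bounded.

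**Lemma 2** *For a circuit of size $s$, one can construct in polynomial time an LP formulation, with bounded variables, of a polytope $Q\subseteq[0,1]^s$ that contains every evaluation and has the following property. For every $y\in Q$, every evaluation $\bar x$ and every coordinate $g$,*

$$|y_g-\bar x_g|\le6\sum_{\text{inputs } i}|y_i-\bar x_i|$$

The proof appears in the Appendix.

## 4 Many-group Problem

### 4.1 Linear Formulation

We split each group into at most $s$ subgroups whose sizes are powers of two, and we equate their utilities. This multiplies $m$ by at most $s$, so we may suppose that every $n_i$ is a power of two.

*Class* $c$ consists of the groups of size $2^c$, and empty classes are ignored. Let $k_c$ be the sum of the indicators $I_i$ over class $c$. These counts have $B\le s^2$ binary digits in all. Let $K$ be the least power of two with $K\ge24B$, and let $L=\max_in_i$.

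A *scale* is a power of two $\ell$ with $1\le\ell<L$. We define counters by

$$U_1=\sum_c\min\{2^c,K\}\,k_c,\qquad V_\ell=U_\ell+\sum_{c:\,2^c\ge2K\ell}Kk_c \tag{6}$$

and by letting $U_{2\ell}$ be $V_\ell/2$, rounded up or down with a fair coin when $V_\ell$ is odd. We list the values $0,\ldots,Km$ for $U_\ell$ and $0,\ldots,2Km$ for $V_\ell$. For odd $q$, define

$$\Phi_{\ell q}(k)=2f(Y)-f(Y-\ell)-f(Y+\ell),\qquad\text{where }Y=\ell q+\sum_c(2^c-2K\ell)^+k_c$$

This is a nonnegative integer. A circuit of size $s^{O(1)}$ computes it from the digits of those $k_c$ with $2^c>2K\ell$.

The model has tables for the $I_i$, the $k_c$ and the counters, subject to the following constraints.

**(a)** $P(I_i=1)=\xi_i$. Adders form each $k_c$ from the indicators, and $U_1$ from the multiples of the $k_c$ in (6).

**(b)** For each scale $\ell$ and each of the $B$ digits $\delta$, the tables of $U_\ell$, $V_\ell$ and the $k_c$ are split into nonnegative parts, $P(\cdot)=P(\cdot,\delta=0)+P(\cdot,\delta=1)$. For each $e\in\{0,1\}$, the parts with $\delta=e$ are linked by an adder for $V_\ell$. If $\delta$ is a digit of $k_c$, then $P(k_c=x,\delta=e)=0$ unless that digit of $x$ is $e$.

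**(c)** $P(U_{2\ell}=x)=P(V_\ell=2x)+\frac12P(V_\ell=2x-1)+\frac12P(V_\ell=2x+1)$.

**(d)** For each $\ell$ and odd $q$, we include the system of Lemma 2 for $\Phi_{\ell q}$, with all constant terms multiplied by $P(V_\ell=q)$. The variable of input $\delta$ equals $P(V_\ell=q,\delta=1)$. We let $\Psi_{\ell q}$ be the sum of the output variables, weighted by their place values.

**(e)** $\displaystyle\zeta\ge E f(LU_L)+\frac12\sum_\ell\sum_{q\text{ odd}}\Psi_{\ell q}$.

**Theorem 1** *Suppose that $a_1\ge\cdots\ge a_N\ge0$ are integers and that $f$ is computed by a circuit of size $s$. Then (a)–(e) projects onto $\{(\xi,\zeta):\xi\in[0,1]^m,\ \zeta\ge F(\xi)\}$. Consequently, for any $m$ group sizes totaling $N$, the hypograph of $R$ over $D$ has an LP formulation of size $m\,s^{O(1)}$, which can be constructed from the circuit in polynomial time.*

*Proof.* There are at most $s$ scales. Each has $2B$ adders of size $O(Km\log^2Km)$ and $Km$ circuit systems of size $s^{O(1)}$. Since $K=O(s^2)$ and $m\le N<2^s$, the size is as claimed.

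We next show that $(\xi,F(\xi))$ is feasible. Use the actual random indicators of Section 2 and independent coins. In (d), give each circuit variable the expected value of its input or gate, restricted to the event $V_\ell=q$. Then (a)–(d) hold. Put

$$Y_\ell=\ell U_\ell+\sum_c(2^c-K\ell)^+k_c$$

so that $Y_1=\sum_in_iI_i$ and $Y_L=LU_L$. By (6), we also have $Y_\ell=\ell V_\ell+\sum_c(2^c-2K\ell)^+k_c$. Hence $Y_{2\ell}=Y_\ell$ when $V_\ell$ is even, and $Y_{2\ell}=Y_\ell\pm\ell$ with equal probabilities when it is odd. It follows that

$$Ef(Y_\ell)-Ef(Y_{2\ell})=\tfrac12\sum_{q\text{ odd}}\Psi_{\ell q}$$

Summing over scales, the right side of (e) equals $Ef(Y_1)=F(\xi)$. The converse is proved next.

### 4.2 Proof of Sharpness

Fix a feasible solution and an order $\pi$. By (3), we must show that

$$\zeta\ge\sum_ta_t\,\xi_{\pi(t)} \tag{7}$$

Part I derives (7) apart from a loss due to halving the counters. Part II shows that this loss is recovered at each scale.

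*Part I.* For a power of two $h\ge K$, let $A_h$ consist of the first $h/2$ and last $h/2$ ranks of every group, or all its ranks if it has at most $h$ members. For a rank $t$, put

$$t_h=|A_h\cap[1,t]|,\qquad S_h(t)=\sum_{t'\in A_h,\ t'\le t}\xi_{\pi(t')}$$

If each group $i$ of class $c$ is assigned a number $r_i\in[0,d]$, then (a) and Lemma 1 give

$$\sum_ir_i\xi_i=\sum_iE\min\{dI_i,r_i\}\le E\min\Big\{dk_c,\sum_ir_i\Big\} \tag{8}$$

Take $d=\min\{2^c,K\}$ and let $r_i$ count the ranks of group $i$ in $A_K\cap[1,t]$. With the adder for $U_1$, this yields

$$E\min\{U_1,t_K\}\ge S_K(t) \tag{9}$$

Now consider a scale $\ell$ and write $h=2K\ell$. The set $A_h\setminus A_{h/2}$ contains $K\ell$ ranks of each group of size at least $h$, and no others. Let $r_i$ count those in group $i$ that are at most $t$, and let $r^c$ be the sum of the $r_i$ over class $c$. Then $t_h=t_{h/2}+\sum_cr^c$. Define

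$$G_\ell(t)=E\min\{\ell V_\ell,t_h\}-E\min\{\ell U_\ell,t_{h/2}\}-\sum_{c:\,2^c\ge h}E\min\{K\ell k_c,r^c\} \tag{10}$$

By (b) and Lemma 1, $G_\ell(t)\ge0$. By (8), the last sum in (10) is at least $S_h(t)-S_{h/2}(t)$. Put

$$\lambda_{\ell q}(t)=(\ell-|\ell q-t_h|)^+$$

Then (c) and (4) give

$$E\min\{2\ell U_{2\ell},t_h\}=E\min\{\ell V_\ell,t_h\}-\frac12\sum_{q\text{ odd}}\lambda_{\ell q}(t)P(V_\ell=q)$$

We start from (9) and chain these relations over all scales. Since $A_{KL}$ contains every rank, we obtain

$$E\min\{LU_L,t\}\ge\sum_{t'\le t}\xi_{\pi(t')}+\sum_\ell\Big(G_\ell(t)-\frac12\sum_{q\text{ odd}}\lambda_{\ell q}(t)P(V_\ell=q)\Big)$$

Multiply by $\nu_t$, sum over $t$, and use (2) and (e). For fixed $\ell$, the sets $T_q=\{t:\lambda_{\ell q}(t)>0\}$ are disjoint for distinct odd $q$. So (7) will follow if, for every $\ell$ and odd $q$,

$$\sum_{t\in T_q}\nu_tG_\ell(t)+\frac12\Psi_{\ell q}\ \ge\ \frac12P(V_\ell=q)\sum_t\nu_t\lambda_{\ell q}(t) \tag{11}$$

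*Part II.* Fix $\ell$ and $q$, and drop these subscripts from $G,V,\lambda,\Phi,\Psi$. We first bound $G(t)$ from below. Let $\delta$ be a digit of a count $k_c$ with $2^c>h$, and let $e\in\{0,1\}$. We claim that

$$G(t)\ge\frac K8\,\lambda(t)\,P(V=q,\delta=e) \tag{12}$$

provided that $|K\ell x-r^c|\ge K\ell/4$ for every value $x$ of $k_c$ whose digit $\delta$ is $e$.

To see this, let $G^e(\eta)$ be expression (10) computed from the parts with $\delta=e$, with both $r^c$ and $t_h$ increased by $\eta$. Lemma 1 gives $G^e(\eta)\ge0$ for all real $\eta$, and $G(t)=G^0(0)+G^1(0)$. With $d=K\ell/4$, identity (4) gives

$$\begin{aligned}2G(t)&\ge2G^e(0)-G^e(d)-G^e(-d)\\&=E\big[(d-|\ell V-t_h|)^+;\ \delta=e\big]-E\big[(d-|K\ell k_c-r^c|)^+;\ \delta=e\big]\end{aligned}$$

The second term vanishes by the proviso. The first is at least $(K/4)\lambda(t)P(V=q,\delta=e)$, which proves (12).

Call a group *long* if it has more than $h$ members. Its ranks outside $A_h$ form an interval, which we call its *gap*. Let $b_i$ be the number of elements of $A_h$ that precede the gap of long group $i$. Its ranks in $A_h\setminus A_{h/2}$ are the $K\ell/2$ ranks on either side of the gap, so

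$$r_i=\min\big\{K\ell,\ (t_h-b_i+K\ell/2)^+\big\} \tag{13}$$

Also, only the group containing rank $t$ can have $0<r_i<K\ell$. There are two cases.

*Case 1: some long group $i$ has $|b_i-\ell q|<\ell$.* Let $c$ be its class. For $t\in T_q$, (13) gives $|r_i-K\ell/2|<2\ell\le K\ell/4$. Hence $r^c$ is at least $K\ell/4$ from every multiple of $K\ell$. Inequality (12) then holds for any digit of $k_c$ and both values of $e$. Averaging the two gives $G(t)\ge(K/16)\lambda(t)P(V=q)$. Since $\Psi\ge0$, this implies (11).

*Case 2: every long group has $|b_i-\ell q|\ge\ell$.* For $2^c>h$, let $k_c^*$ count the groups of class $c$ with $b_i\le\ell q-\ell$. The gaps of these groups have total length $\Gamma=\sum_c(2^c-h)k_c^*$.

The number of gap ranks up to $t$ is $t-t_h$. It is at least $\Gamma$ when $t_h>\ell q-\ell$, and at most $\Gamma$ when $t_h<\ell q+\ell$. Thus $t-\Gamma=t_h$ for $t\in T_q$, and $|t-\Gamma-\ell q|\ge\ell$ for all other ranks. In other words, $\lambda(t)=(\ell-|\ell q+\Gamma-t|)^+$. By (2) and (4),

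$$\sum_t\nu_t\lambda(t)=\Phi(k^*) \tag{14}$$

For each input digit $\delta$ of the circuit, let $\delta^*$ be its value in $k^*$. Put $\epsilon=\sum_\delta P(V=q,\delta\ne\delta^*)$, where the sum is over these digits. Applying Lemma 2 to the output digits that equal 1 at $k^*$, we get

$$\Psi\ge\Phi(k^*)\big(P(V=q)-6\epsilon\big) \tag{15}$$

Now let $t\in T_q$. By (13), the groups counted in $k^*_c$ have $r_i>K\ell/2$, and the other groups of class $c$ have $r_i<K\ell/2$. At most one $r_i$ differs from both $0$ and $K\ell$, so $|r^c-K\ell k_c^*|\le K\ell/2$. Every $x\ne k_c^*$ therefore has $|K\ell x-r^c|\ge K\ell/2$. It follows that (12) holds for each input digit with $e\ne\delta^*$. There are at most $B$ such digits and $K/8\ge3B$, so $G(t)\ge3\lambda(t)\epsilon$. By (14),

$$\sum_{t\in T_q}\nu_tG(t)\ge3\Phi(k^*)\,\epsilon$$

Adding half of (15) gives (11). This completes the proof of Theorem 1. ∎

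## 5 Modeling Thresholds

We now let the weights depend on the distance from the worst off. Take thresholds $0=\Delta_0<\cdots<\Delta_p=M$, a constant $\alpha$, and rank-dependent criteria $R_1,\ldots,R_p$ with partial sums $f_1,\ldots,f_p$. Define

$$W(u)=\alpha u_{\min}+\sum_{j=1}^pR_j(u^j),\qquad u_i^j=\min\big\{(u_i-u_{\min}-\Delta_{j-1})^+,\ \Delta_j-\Delta_{j-1}\big\}$$

Thus $R_j$ evaluates the utility that falls in band $j$. Up to an additive constant, the Hooker–Williams function is the case in which $p=2$, $\alpha=N$, $R_1=0$ and $R_2$ is utilitarian. Chen and Hooker (2020) observe that this function ignores the utilities of the disadvantaged other than the worst off. A nonzero $R_1$ can give them graded priority. In general $W$ is not concave.

**Theorem 2** *Suppose every $f_j$ is concave and has a circuit of size at most $s$. Then the hypograph of $W$ over $D$ has a sharp MILP formulation of size $pm^2s^{O(1)}$. Over any box contained in $[0,M]^m$, it has one of size $(pms)^{O(1)}$.*

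*Proof.* We first fix the worst-off group $g$ and its utility $w$. Consider a box in $[w,w+M]^m$ on which $u_g=w$. Let $w=\tau_0<\cdots<\tau_r=w+M$ list its bounds and the numbers $w+\Delta_j$. Each interval $[\tau_{e-1},\tau_e]$ lies in one band $j(e)$. We use the familiar incremental model

$$\begin{aligned}&z\le\alpha w+\sum_e(\tau_e-\tau_{e-1})R_{j(e)}(v^e),\qquad u=w\mathbf 1+\sum_e(\tau_e-\tau_{e-1})v^e\\&\mathbf 1\ge v^1\ge\delta^1\ge v^2\ge\cdots\ge\delta^{r-1}\ge v^r\ge0,\qquad\delta^e\in\{0,1\}^m\end{aligned} \tag{16}$$

We fix $v_i^e=1$ if $\tau_e$ is at most the lower bound on $u_i$, and $v_i^e=0$ if $\tau_{e-1}$ is at least the upper bound. Each term $R_{j(e)}(v^e)$ is modeled by Theorem 1.

In an integer solution, $v_i^e$ is the fraction of interval $e$ that lies below $u_i$. All the $v^e$ are then ordered like $u$, so the bound on $z$ is $W(u)$. Given a fractional solution, round the entries of the $v^e$ and $\delta^e$ that exceed $\theta$ up, and the rest down. By (1), the resulting integer solutions average over $\theta\in[0,1]$ to the same $u$ and the same bound on $z$. Hence (16) is sharp.

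For $D$, take $w=0$ and the boxes $\{u\in[0,M]^m:u_g=0\}$, so that $r=p$. The hypograph is the union of these $m$ hypographs, plus the ray through $(\mathbf 1,\alpha)$. We apply the disjunctive construction of Balas (1979). The constants in model $g$ are multiplied by a binary variable, these variables sum to 1, and $(u,z)$ is the sum of the $m$ solutions and a point of the ray. The result is sharp and has the stated size.

For a box, the model for $D$ with the bounds added is correct. To make it sharp, it suffices to append an LP formulation of the convex hull. Divide the box into polytopes by fixing the order of the utilities, with some $g$ lowest, and the band of each $u_i-u_g$. The function $W$ is affine on each polytope.

At a vertex, some coordinate with $u_i-u_g\in\{\Delta_0,\ldots,\Delta_p\}$ must be at a bound of the box. Otherwise all such coordinates could move together in either direction. So at vertices, $u_{\min}$ takes at most $2m(p+1)$ values $w$. For each such $w$ and each $g$, take the relaxation of (16) for the part of the box where $u_{\min}=u_g=w$, if it is nonempty. The continuous version of the disjunctive construction, applied to these relaxations, gives the hull. ∎

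The version for boxes suits the health care model of Hooker and Williams, where each group's utility lies between its values without and with treatment.

## 6 Limits on Succinct Models

### 6.1 Weights That Are Hard to Compute

Theorem 1 has a converse, so circuit size is the right measure of the weights, up to a polynomial.

**Theorem 3** *Let $f$ be concave and $M=1$. There are $O(\log N)$ group sizes totaling $N$ for which any rational LP formulation of the hypograph of $R$ over $D$, of encoding length $r$, yields a circuit of size $r^{O(1)}$ for $f$.*

*Proof.* Choose $j$ with $2^j\le N<2^{j+1}$, and take sizes $1,2,\ldots,2^{j-1}$ and $N-2^j+1$. Given $y\le N$, we can find groups of total size $y$ by using the last group if $y\ge2^j$ and writing the remainder in binary. Give these groups utility 0 and the others utility 1. The largest feasible $z$ is $f(N)-f(y)$. Linear programming takes polynomial time, and so has circuits of polynomial size. ∎

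### 6.2 Weights That Violate the Transfer Principle

Say that $f$ has a *dent of radius $d$* at an integer $y$ if $1\le y-d$ and $y+d\le N-1$, and if for some real $\lambda$, the point $y$ is the unique minimizer of $f(x)-\lambda x$ over integers $x\in[y-d,y+d]$.

We use Theorem 1 of Göös et al. (2018) and the remark that follows it. There is an infinite family of bounded-degree graphs on $n$ nodes whose stable set polytopes require LP formulations with $2^{\Omega(n/\log n)}$ inequalities.

**Theorem 4** *For infinitely many $m$, the following holds. If $f$ has a dent of radius $4^m$, there are $m$ group sizes totaling $N$ for which every sharp formulation of the hypograph of $R$ over $D$ has size $2^{\Omega(m/\log m)}$. The same holds for $W$ over a suitable box if some $f_j$ has such a dent.*

*Proof.* Take a graph from the family and delete its isolated nodes, which lowers the bound by at most $2n$. Let $m=O(n)$ be the number of remaining nodes and edges, plus two. Number the edges $0,1,\ldots$. Edge $j$ becomes a group of size $4^j$. Each node becomes a group whose size is the sum of the sizes of its edges.

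Let $T=\sum_j4^j$, so that these groups have total size $3T<4^m$. There are no carries in base 4. A set of these groups therefore has total size $T$ precisely when it contains, for each edge, exactly one of the edge and its two ends. The convex hull $P$ of the incidence vectors of such sets projects onto the stable set polytope.

Let the dent be at $y$. Add a bottom group of size $y-T$ and a top group of size $N-y-2T$. Fixing their utilities at $0$ and $M$ defines a face of $D$ on which the other utilities range over a cube. By (1), the convex hull of the graph of $R$ over this cube is generated by its points over the vertices. At a vertex where $x$ people have utility 0, we have $|x-y|\le4^m$ and

$$R(u)-\lambda\sum_in_iu_i=M\big(f(N)-\lambda N\big)-M\big(f(x)-\lambda x\big)$$

This is largest precisely when $x=y$. So the convex hull of the hypograph has a face affinely isomorphic to $P$. Passing to a face or a projection requires no additional inequalities, and the bound follows.

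For $W$, fix the bottom group at 0 and the top group at $\Delta_j$, and let the others range over $[\Delta_{j-1},\Delta_j]$. Only the term $R_j(u^j)$ varies, and the same argument applies. ∎

## 7 Application to Distortion Functions

Rank weights are usually specified for all population sizes at once. A *distortion* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$, where $g(x)$ is the total weight of the worst-off fraction $x$ of the population. For example, the family $g(x)=1-(1-x)^\gamma$ of Donaldson and Weymark (1980) runs from utilitarianism at $\gamma=1$, through the Gini criterion at $\gamma=2$, toward maximin.

Since $g$ may take irrational values, we call integer weights an *$\varepsilon$-version* of $g$ if, for some $C>0$, we have $|f(y)/C-g(y/N)|\le\varepsilon$ for $y=0,\ldots,N$. We say that $g$ is *polynomial-time computable* if its value at a rational $x$ can be found within $2^{-b}$ in time polynomial in $b$ and the length of $x$.

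**Theorem 5** *Let $g$ be a continuous, polynomial-time computable distortion.*

*(i) If $g$ is concave, then for every $N$ and $0<\varepsilon\le1/4$ it has an $\varepsilon$-version whose hypograph over $D$ has an LP formulation of size $m\log^{O(1)}(N/\varepsilon)$, for any $m$ group sizes totaling $N$.*

*(ii) If $g$ is not concave, there is an $\varepsilon>0$ such that the following holds for infinitely many $m$ and some $N=2^{O(m)}$. For every $\varepsilon$-version, there are $m$ group sizes for which every sharp formulation over $D$ has size $2^{\Omega(m/\log m)}$.*

*Proof.* (i) Let $C$ be the least power of two with $C\ge(4N^2+2)/\varepsilon$. Compute an integer $\tilde g(y)$ within 2 of $Cg(y/N)$, with $\tilde g(0)=0$, and put $f(y)=\tilde g(y)+4y(2N-y)$. Rounding changes first differences by at most 4 and second differences by at most 8. The quadratic term has first differences at least 4 and second differences $-8$. So $f$ is nondecreasing and concave. It is an $\varepsilon$-version with a circuit of size $\log^{O(1)}(N/\varepsilon)$, and Theorem 1 applies.

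(ii) There are $0<x_1<x_2<x_3<1$ and an affine function $\kappa$ such that $g-\kappa$ vanishes at $x_1$ and $x_3$ and is negative at $x_2$. Call this negative value $-4\varepsilon$. Choose $\rho>0$ so that $g-\kappa$ varies by less than $\varepsilon$ over distances up to $\rho$, and let $N=\lceil4^m/\rho\rceil$.

For any $\varepsilon$-version, consider $f(y)/C-\kappa(y/N)$ on the integers of $[x_1N,x_3N]$. It is below $-2\varepsilon$ near $x_2N$, and above $-2\varepsilon$ within $\rho N$ of either end. A small change in the slope of $\kappa$ makes one of its minimizers unique. Thus $f$ has a dent of radius $4^m$, and Theorem 4 applies. ∎

Part (i) covers the Donaldson–Weymark family for each rational $\gamma\ge1$. Part (ii) covers means that are trimmed at both ends, and continuous inverse-S distortions that are polynomial-time computable.

## 8 Conclusions

The succinct sharp group model of Hooker and Williams is an instance of a general phenomenon. An integer-weighted, rank-dependent criterion that obeys the transfer principle has short LP models for all group sizes exactly when its partial sums have small circuits. Such criteria can be joined at thresholds while keeping sharpness and polynomial size. Among continuous, polynomial-time computable distortions, the transfer principle is what separates the criteria that have succinct sharp models at every accuracy from those that do not.

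Two questions remain.

(i) How far can the factor $s^{O(1)}$ be reduced? For a specific family of weights, Lemma 2 could be replaced by a much smaller special-purpose system.

(ii) Can the factor $m^2$ in Theorem 2, which comes from identifying the worst-off group, be made nearly linear?

## Appendix

*Proof of Lemma 2.* We construct a short random linear fingerprint of the circuit's values. Part I defines it and gives the formulation. Part II shows that the formulation forces the fingerprint to detect errors. Part III shows that errors then cannot accumulate.

*Part I.* Let $\mathbb F$ be the field with 2048 elements. For even $r$, read a vector in $\mathbb F^{16^r}$ as the coefficients of a polynomial in $r$ variables, of degree at most 15 in each. Given a sequence of $2r$ field elements, list the values of this polynomial at all subsequences of length $r$. There are at most $4^r=16^{r/2}$ of them. Padding with zeros, we obtain a linear *compression* $\mathbb F^{16^r}\to\mathbb F^{16^{r/2}}$.

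Let $J\ge1$ be least with $16^{2^J}\ge s$, and let $k=\lceil\log_24s\rceil$. A *seed* is a sequence of field elements $\sigma_\tau$, for $-2^{J+2}<\tau\le k$. Given $v\in\mathbb F^s$, padded with zeros, and $1\le n\le k$, define $H_n(v)\in\mathbb F^{16}$ by compressing in stages $j=J,\ldots,1$. Stage $j$ has $r=2^j$ and uses the $\sigma_\tau$ with

$$n-4r<\tau\le n-2r$$

Later stages thus use later elements of the seed. The fingerprint is $H=(H_1,\ldots,H_k)$.

If $v_i\ne0$, the following *search* looks for a nonzero entry of $H_n(v)$. It always holds a nonzero coefficient of the current polynomial, beginning with $v_i$. It reads the 16 coefficients whose monomials differ from this one at most in the next variable to be substituted. They form a nonzero univariate polynomial of degree at most 15.

- If the next seed element is a root, the search *skips* it.
- Otherwise it *substitutes* that element and obtains a nonzero coefficient of a polynomial in one fewer variable.

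After $r$ substitutions it holds a nonzero entry of the stage's output and moves to the next stage. It *fails* if it makes $r$ skips in one stage. Everything it reads is a linear form in $v$, determined by $i$, $n$, its earlier decisions and the earlier seed elements.

Number the inputs and gates $1,\ldots,s$ in topological order, with inputs first. For $x\in\mathbb F^s$, let $x^{\le t}$ be $x$ with the coordinates after $t$ set to zero. We include a table for each of the following collections of linear forms in $x$.

1. For every seed, $i\le t$, $n$ and sequence of decisions: $x_i$, the entries of $H(x^{\le t})$, and the forms in $x^{\le t}$ that the search would read along those decisions.
2. For every seed and $t$: $x_t$, the entries of $H(x^{\le t-1})$ and $H(x^{\le t})$, and, if $t$ is a gate, its arguments $x_a,x_b$ (possibly equal).

A table lists the tuples attained by some $x\in\mathbb F^s$, which can be found by linear algebra. In the second type we keep only tuples in which $x_t$ and its arguments are 0 or 1 and obey the gate. Any two tables must have the same joint marginal on the forms they share. Finally, $y_t=P(x_t=1)$.

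Seeds, decision sequences and collections all have length $O(\log s)$. The system can therefore be constructed in polynomial time. Every evaluation gives a solution consisting of point masses.

*Part II.* Fix a solution and an evaluation $\bar x$, and put $d_i=P(x_i\ne\bar x_i)=|y_i-\bar x_i|$. Let $\bar P$ denote table probabilities averaged over all seeds. Fix $i\le t$ and write $v=(x-\bar x)^{\le t}$. The value of a linear form at $x^{\le t}$ determines its value at $v$. We claim that

$$\bar P\big(v_i\ne0,\ H(v)=0\big)\le2^{-k}d_i\le\frac{d_i}{4s} \tag{17}$$

Let $\mathcal A_n$ be the event that $v_i\ne0$ and $H_1(v)=\cdots=H_n(v)=0$. Put $\alpha_n=\bar P(\mathcal A_n)$, so that $\alpha_n=d_i$ for $n\le0$.

For $n\ge1$, split $\mathcal A_n$ according to the successive decisions of the search for $H_n(v)$. Each split takes place within one table, so probabilities add. Successful searches contribute nothing, because every listed tuple comes from an actual vector. For searches that fail in stage $j$, with $r=2^j$, we weaken $\mathcal A_n$ to $\mathcal A_{n-4r}$.

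Consider a decision in that stage, made at $\sigma_\tau$ with $\tau>n-4r$. The event $\mathcal A_{n-4r}$, the earlier decisions and the current univariate polynomial are determined by forms that depend only on seed elements before $\tau$. The joint table of these forms is therefore the same for every value of $\sigma_\tau$. For each listed tuple consistent with the search so far, the polynomial has at most 15 roots. So requiring a skip multiplies $\bar P$ by at most $15/2048$, while requiring a substitution does not increase it.

A stage has at most $4^r$ failing decision sequences, each with $r$ skips, and $4\cdot15/2048<1/32$. Summing also over the decisions of the earlier stages, we obtain

$$\alpha_n\le\sum_{j=1}^J32^{-2^j}\,\alpha_{n-4\cdot2^j}$$

By induction, $\alpha_n\le2^{-n}d_i\sum_j2^{-2^j}\le2^{-n}d_i$. This proves (17).

*Part III.* Let $e_t=\bar P\big(H((x-\bar x)^{\le t})\ne0\big)$, with $e_0=0$. For $i\le t$, (17) gives $d_i\le e_t+d_i/4s$, and so $d_i\le2e_t$.

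Since $H$ is linear, if it vanishes on $(x-\bar x)^{\le t-1}$ and $x_t=\bar x_t$, then it vanishes on $(x-\bar x)^{\le t}$. For an input $t$, the tables of the second type therefore give $e_t\le e_{t-1}+d_t$. A gate can be wrong only if one of its arguments is wrong. So for a gate $t$, the same tables and (17) give

$$e_t\le e_{t-1}+\frac{d_a+d_b}{4s}\le\Big(1+\frac1s\Big)e_{t-1}$$

We conclude that, for every coordinate $g$,

$$d_g\le2e_s\le2\Big(1+\frac1s\Big)^s\sum_{\text{inputs }i}d_i\le6\sum_{\text{inputs }i}d_i$$

as required. ∎

## References

S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. In *ACM Conference on Electronic Commerce*, 2012.

D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153:95–115, 2015.

E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

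K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

V. X. Chen and J. N. Hooker. Balancing fairness and efficiency in an optimization model. arXiv:2006.05963, 2020.

D. Donaldson and J. A. Weymark. A single-parameter generalization of the Gini indices of inequality. *Journal of Economic Theory*, 22:67–86, 1980.

U. Feige and J. Kilian. Making games short. In *ACM Symposium on Theory of Computing*, pages 506–516, 1997.

M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018. arXiv:1604.07062.

J. N. Hooker and H. P. Williams. Combining equity and utilitarianism in a mathematical programming model. *Management Science*, 58:1682–1693, 2012.

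P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29(2), 2020.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, 2011. arXiv:1011.3597.

W. Ogryczak and T. Śliwiński. On efficient WOWA optimization for decision support under risk. *International Journal of Approximate Reasoning*, 50:915–928, 2009.

S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

J. A. Weymark. Generalized Gini inequality indices. *Mathematical Social Sciences*, 1:409–430, 1981.

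M. E. Yaari. The dual theory of choice under risk. *Econometrica*, 55:95–115, 1987.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
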